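# Competitive Client Selection and Stopping for Unbiased Federated Learning with Unknown Latencies

Claude

*Autonomous unpublished manuscript*

***Abstract*—Latency-aware client selection speeds up synchronous federated learning, but it needs the response times before a round begins. This paper asks how much that knowledge is worth. We charge a round its worst-case aggregation variance plus a multiple of its expected duration. We then compare a server that knows nothing about the latencies with the best unbiased protocol that knows them exactly, when both may select at most $M$ of $N$ clients. We give a randomized stopping rule that keeps the aggregate unbiased for every latency vector. Combined with a selection that ignores latencies, it costs at most $\sqrt2$ times the optimum if $M=N$ or if $70\le M\le N_e/10$, where $N_e$ is the effective number of clients. For every other $M$, the factor is at most $2+\sqrt2$. For no $M$ can an unbiased protocol without latency knowledge achieve a factor below $\sqrt2$. The answer changes if a variance budget must be met in every round. With $N$ equally weighted clients and $M=N$, the optimal latency ratio, in the worst case over budgets, is exactly $1+\frac13+\dots+\frac1{2N-1}$.**

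***Index Terms*—Federated learning, client selection, latency heterogeneity, unbiased aggregation, competitive analysis.**

## I. Introduction

Federated learning trains a shared model on data that stay on edge devices [1]. In its synchronous form, the server selects some clients, waits for their updates, and aggregates them. Selecting slow clients lengthens the round. Selecting them rarely increases the variance of an unbiased aggregate, and with it the number of rounds.

Several studies balance these effects through the selection probabilities. Luo et al. [2] do so for strongly convex losses. Chen et al. [3] treat non-convex losses and use the exact expected latency of the slowest of $M$ sampled clients. They show that *norm selection*, which samples in proportion to weighted gradient norms, solves their problem when all latencies are equal. They attribute its weaker performance elsewhere to its disregard of latency. Vardhan et al. [4] refine the model of data heterogeneity, and Lin and Ding [5] describe the structure of the optimized probabilities. All these schemes take the latencies as input. When latency is not charged, variance-optimal sampling is well understood [6], [7].

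Wireless response times, however, change from round to round and are observed only as the updates arrive. Deadline schemes handle this using reported resources [8] or known success probabilities [9], and bandit schedulers learn latency statistics over many rounds [10]. Malenia SGD [11] needs no prior knowledge of computation times, but it hears from every worker in every iteration. To our knowledge, no earlier unbiased scheme stays within a bounded factor of the latency-aware optimum on every latency vector without using latency information.

This paper asks whether a server can keep norm selection, never estimate a latency, and recover the loss by deciding *when to stop waiting*. We measure the loss by the competitive ratio, as is usual for waiting problems such as ski rental [12]. The contributions are as follows.

1) We give an unbiased stopping rule that uses one random number and a constant number of scalar operations per arrival. Its weights are a form of randomized truncation [13], [14], computed online without knowing the costs or the order of the terms.
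2) We prove that the optimal competitive ratio is exactly $\sqrt2$ if $M=N$ or $70\le M\le N_e/10$, and that it lies in $[\sqrt2,\,2+\sqrt2]$ otherwise. The benchmark contains all unbiased protocols that know the latencies, including those with correlated selection, adaptive stopping, and nonlinear aggregation.
3) We derive a wall-clock convergence bound governed by the same per-round cost. In the two cases with ratio $\sqrt2$, and for latencies that are i.i.d. across rounds and bounded away from zero, twice the training time recovers the best latency-aware value of this bound.
4) For equal weights and $M=N$, we show that a variance budget imposed on every round raises the worst-case price of unknown latencies to exactly $\sum_{k\le N}1/(2k-1)$.

Section II gives the model. Section III presents the algorithm and the results, Section IV works through examples, and Section V concludes. The longer proofs are in the appendices.

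## II. System Model

### A. Federated Learning

A server and $N$ clients minimize

$$f(x)=\sum_{i=1}^N d_iF_i(x),\qquad d_i>0,\quad \sum_i d_i=1. \tag{1}$$

In round $t$, a selected client starts from $y^i_0=x_t$ and takes $I$ steps $y^i_{j+1}=y^i_j-\gamma\nabla F_i(y^i_j,\xi^i_j)$. Its weighted update is

$$u_i=\frac{d_i}{I}\sum_{j=0}^{I-1}\nabla F_i(y^i_j,\xi^i_j). \tag{2}$$

The server forms an estimate $\hat u$ of $\bar u=\sum_{i=1}^Nu_i$ and sets $x_{t+1}=x_t-\eta\hat u$, where $\eta=\gamma I$. Aggregation weights are applied to updates rather than to models, because they need not sum to one.

As in [3], we assume $\mathbb E\|\nabla F_i(x,\xi)\|^2\le G_i^2$ with known $G_i>0$. Hence $\mathbb E\|u_i\|^2\le a_i^2$, where $a_i=d_iG_i$ is the *weight* of client $i$. We write $A=\sum_ia_i$ and $N_e=A^2/\sum_ia_i^2$. For equal weights, $N_e=N$.

### B. Latency Model

Time within a round is denoted by $s$. If client $i$ is selected, its update arrives at time $\delta_i\in(0,\infty)$. The vector $\delta$ is arbitrary, but it is fixed before the random choices of the round. As in [3], it does not depend on which clients are selected.

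### C. Client Selection Model

A *protocol* $\Pi$ uses a random seed to select a set $S$ with $|S|\le M$ at time zero. It ends the round at a time $\tau\ge0$ and outputs $\hat u$. Whether $\tau\le s$, and the output in that case, must be determined by the seed and by the identities, times, and values of the arrivals in $[0,s]$.

A *clairvoyant* protocol may also depend on $\delta$, whereas a *blind* protocol may not. All protocols are required to be unbiased: $\mathbb E\hat u=\bar u$ for all deterministic updates and every $\delta$.

The variance and the latency of a protocol are

$$V(\Pi,\delta)=\sup\mathbb E\|\hat u-\bar u\|^2,\qquad \ell(\Pi,\delta)=\sup\mathbb E\,\tau . \tag{3}$$

Both suprema range over random updates that are independent of the seed and satisfy $\mathbb E\|u_i\|^2\le a_i^2$.

### D. Problem Formulation

Given a price of time $\lambda>0$, the cost of a round is

$$C(\Pi,\delta)=V(\Pi,\delta)+\lambda\,\ell(\Pi,\delta). \tag{4}$$

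Section III-D shows that this cost controls convergence in wall-clock time, with a value of $\lambda$ that involves no latency. Let $\mathrm{OPT}_M(\delta)$ be the infimum of (4) over clairvoyant protocols. Our problem is to determine

$$\rho_M=\inf_{\Pi\text{ blind}}\ \sup_\delta\ \frac{C(\Pi,\delta)}{\mathrm{OPT}_M(\delta)}. \tag{5}$$

## III. Training Scheduling with Unknown Latencies

### A. Selection Without Latencies

We describe a selection by random multipliers $Z_i\ge0$ with $\mathbb EZ_i=1$ and $S=\{i:Z_i>0\}$. Its variance, over the same updates as in (3), is

$$V_Z=\sup\mathbb E\Big\|\sum_i(Z_i-1)u_i\Big\|^2 . \tag{6}$$

For a nonnegative vector $c$, define

$$V_M(c)=\inf\Big\{\sum_ic_i^2\Big(\frac1{r_i}-1\Big):\ 0<r_i\le1,\ \sum_ir_i\le M\Big\}. \tag{7}$$

We use three standard selections.

- *Full selection* sets $Z_i=1$, so $V_Z=0$.
- *Norm selection* [3] draws $M$ times with replacement from $p_i=a_i/A$. If client $i$ is drawn $X_i$ times, then $Z_i=X_i/(Mp_i)$. This gives $V_Z\le\frac1M\sum_ia_i^2/p_i=A^2/M$.
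- *Rounded selection* takes the minimizer $r$ of (7) for $c=a$, whose entries sum to $M$. Dependent rounding [15] produces a set with $|S|=M$, $\mathbb P(i\in S)=r_i$, and $\mathbb P(i,j\in S)\le r_ir_j$ for $i\ne j$. We set $Z_i=\mathbf 1\{i\in S\}/r_i$.

### B. Stopping Rule and Aggregation Weights

The server tracks the total weight $B$ of the updates still outstanding. It waits unconditionally until the elapsed time is comparable to $B^2/\lambda$. After that, it keeps the round open with probability $B/R$, where $R$ is a second counter.

> **Algorithm 1: One round with unknown latencies**
>
> **Input:** weights $a_i$, price $\lambda$, and a selection.
>
> **Start.** Draw $Z$ and broadcast the model to $S$. Independently, draw $U$ uniformly from $(0,1)$. Set $b_i=Z_ia_i$, $B=\sum_ib_i$, and $\hat u=0$.
>
> **Waiting phase.** When client $i$ arrives, add $Z_iu_i$ to $\hat u$ and subtract $b_i$ from $B$. The phase ends at the first time $s$ with $2\lambda s\ge B^2$, counting all arrivals at time $s$. If $B=0$, return $\hat u$. Otherwise set $R=B$.
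>
> **Stopping phase.** Between arrivals, let $R^2$ grow at rate $2\lambda$, and return $\hat u$ as soon as $B\le UR$. When client $i$ arrives (ties are processed one at a time):
> - if $B-b_i\le U(R-b_i)$, return $\hat u+(R/b_i)Z_iu_i$;
> - otherwise add $Z_iu_i$ to $\hat u$, and subtract $b_i$ from both $B$ and $R$.

The following lemma explains the factor $R/b_i$.

**Lemma 1.** *Let $1>\pi_1^->\pi_1^+\ge\pi_2^->\pi_2^+\ge\dots\ge0$, let $U$ be uniform on $(0,1)$, and put*

$$W_j=\mathbf 1\{U<\pi_j^+\}+\frac{1-\pi_j^+}{\pi_j^--\pi_j^+}\,\mathbf 1\{\pi_j^+\le U<\pi_j^-\}. \tag{8}$$

*Then the $W_j$ have mean one, are uncorrelated, and satisfy*

$$\operatorname{Var}W_j=\Big(\frac{\pi_j^-}{1-\pi_j^-}-\frac{\pi_j^+}{1-\pi_j^+}\Big)^{-1}. \tag{9}$$

*Proof.* Direct computation gives $\mathbb EW_j=1$ and $\operatorname{Var}W_j=(1-\pi_j^+)(1-\pi_j^-)/(\pi_j^--\pi_j^+)$, which is (9). Let $j<k$. If $W_j\ne1$, then $U\ge\pi_j^+\ge\pi_k^-$, so $W_k=0$. Hence $\mathbb E(W_j-1)(W_k-1)=-\mathbb E(W_j-1)=0$. □

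Fix $Z$ and follow the counters as if the round never stopped. In the stopping phase, $\pi=B/R$ is nonincreasing and $D=R-B$ is unchanged by arrivals. Let $D_i$ be the value of $D$ when client $i$ arrives, with $D_i=0$ for arrivals in the waiting phase.

The output is $\hat u=\sum_{i\in S}W_iZ_iu_i$. Here $W_i=1$ for arrivals in the waiting phase. For the other clients, $W_i$ is almost surely given by (8), where $\pi_i^-$ and $\pi_i^+$ are the values of $\pi$ just before and just after the arrival. Since $\pi/(1-\pi)=B/D$, equation (9) gives $\operatorname{Var}(W_i\mid Z)=D_i/b_i$.

Algorithm 1 is therefore unbiased. Its error is the sum of the uncorrelated terms $\sum_i(Z_i-1)u_i$ and $\sum_{i\in S}(W_i-1)Z_iu_i$, so its cost satisfies

$$C_{\rm alg}(\delta)\le V_Z+\mathbb E\,K(Z),\qquad K(Z)=\lambda\,\mathbb E[\tau\mid Z]+\sum_{i\in S}b_iD_i. \tag{10}$$

### C. Competitive Analysis

**Theorem 1.** *For all weights, every $\lambda>0$, and every $\delta$, Algorithm 1 satisfies the following.*

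1) *With full selection, $C_{\rm alg}(\delta)\le\sqrt2\,\mathrm{OPT}_N(\delta)$.*
2) *With norm selection and $70\le M\le N_e/10$, $C_{\rm alg}(\delta)\le\sqrt2\,\mathrm{OPT}_M(\delta)$.*
3) *With rounded selection and any $1\le M\le N$, $C_{\rm alg}(\delta)\le(2+\sqrt2)\,\mathrm{OPT}_M(\delta)$.*

The proof does not compute $\mathrm{OPT}_M$. It converts the run of the algorithm into updates that are hard for every clairvoyant protocol. The late clients share random signs, which forces a protocol either to wait or to incur variance. The construction uses none of the weight of the early clients. They can therefore carry private signs, which forces the protocol to pay for the participation limit as well. The full proof is in Appendix A.

**Theorem 2.** *For all weights, every $\lambda>0$, and every $M$, we have $\rho_M\ge\sqrt2$. This holds even if the blind protocol may select all clients and knows all latencies but one. A blind protocol that always waits for all selected clients has an infinite competitive ratio.*

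The proof is in Appendix B. Together, the two theorems give

$$\rho_M=\sqrt2\qquad\text{if } M=N\ \text{ or }\ 70\le M\le N_e/10 .$$

The condition on $N_e$ can be dropped when the benchmark is the class of schemes optimized in [3]. For a multiset $\mathcal M$ of $M$ draws from $\mathbf p$, the variance bound and the latency used there give the cost

$$P_M(\mathbf p,\delta)=\frac1M\sum_i\frac{d_i^2G_i^2}{p_i}+\lambda\,\mathbb E\max_{i\in\mathcal M}\delta_i. \tag{11}$$

**Corollary 1.** *For all weights, every $M\ge40$, and every $\delta$, Algorithm 1 with norm selection satisfies $C_{\rm alg}(\delta)\le\sqrt2\,\inf_{\mathbf p}P_M(\mathbf p,\delta)$.*

**Remark 1.** *The results hold in every model dimension. In dimension at least $2N$, the hard updates satisfy $\|u_i\|\le a_i$ surely. Theorems 1 and 2 then remain true if (3) is restricted to deterministic updates with these bounds.*

### D. Convergence Analysis

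**Assumption 1.** *Each $\nabla F_i$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Gamma$ for some $\Gamma>0$.*

**Assumption 2.** *The stochastic gradients are unbiased and have second moments at most $G_i^2$. The samples and the seed of a round are independent of each other, of the past, and of that round's latency vector $\delta^t$.*

Given a time budget $\mathcal T$, let $T$ be the number of rounds that begin before time $\mathcal T$. The models $x_0,\dots,x_{T-1}$ are then available within the budget.

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $\eta\le1/(2L)$, and set $\lambda=2\Gamma/(L\eta^2\mathcal T)$. Suppose that a protocol has $\mathbb ET<\infty$ and $\mathbb E[C(\Pi,\delta^t)\mid\text{past}]\le\bar C$ in every round. Then*

$$\frac{\mathbb E\sum_{t<T}\|\nabla f(x_t)\|^2}{\mathbb ET}\le L\eta\,(\bar C+\beta_\eta),\qquad \beta_\eta=\frac2I\sum_ia_i^2+\frac{L\eta}3\sum_id_iG_i^2 . \tag{12}$$

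The proof, in Appendix C, adapts the descent argument of [3] to a random number of rounds.

**Corollary 2.** *In the setting of Theorem 3, let the vectors $\delta^t$ be i.i.d. with an unknown law and entries bounded away from zero. Put $C^*=\mathbb E\,\mathrm{OPT}_M(\delta^t)$. In cases 1) and 2) of Theorem 1, Algorithm 1 with step $\eta/\sqrt2$ and budget $2\mathcal T$ makes the left side of (12) at most $L\eta(C^*+\beta_\eta)$.*

*Proof.* The new step and budget leave $\lambda$ unchanged. Each round lasts at least $\min\{\min_i\delta_i^t,\,A^2/(2\lambda)\}$, so $T$ is bounded. Apply (12) with $\bar C=\sqrt2C^*$, and use $\beta_{\eta/\sqrt2}\le\beta_\eta$. □

**Remark 2.** *No clairvoyant protocol with step $\eta$ and budget $\mathcal T$ obtains a better value than $L\eta(C^*+\beta_\eta)$ from (12). Corollary 2 thus compares guarantees. It is not a lower bound on the time needed to optimize a given loss.*

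### E. A Variance Budget in Every Round

The cost (4) lets the server accept more variance in slow rounds. This freedom is needed for a constant ratio.

Let $\ell^*(v,\delta)$ be the infimum of $\ell(\Pi,\delta)$ over clairvoyant protocols with $V(\Pi,\delta)\le v$. Let $\rho^{\rm var}(v)$ be the infimum of $\sup_\delta\ell(\Pi,\delta)/\ell^*(v,\delta)$ over blind protocols with $V(\Pi,\delta)\le v$ for every $\delta$.

**Theorem 4.** *Let $M=N$ and $a_1=\dots=a_N=a$, and put $H_n=\sum_{k=1}^n1/(2k-1)$. For every $v>0$,*

$$\max_{1\le n\le N}\frac{v\,H_n}{v+n^2a^2}\ \le\ \rho^{\rm var}(v)\ \le\ H_N. \tag{13}$$

*In particular, $\sup_v\rho^{\rm var}(v)=H_N=\frac12\ln N+O(1)$.*

The proof is in Appendix D.

## IV. Numerical Examples

The values below come from closed-form expressions, not from training experiments. Both examples use full selection and $\lambda=1/2$.

### A. A Round with Two Clients

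Let $a_1=a_2=1$ and $\delta=(9,25)$. The waiting phase ends at $s=4$. The first arrival lowers $\pi$ from $2/3$ to $1/2$, and the second lowers it from $1/\sqrt{20}$ to $0$. Table I lists the outputs. Each update has expected coefficient one.

| Range of $U$ | End of the round | Output |
|---|---|---|
| $(2/3,\,1)$ | before $s=9$ | $0$ |
| $(1/2,\,2/3)$ | $s=9$ | $3u_1$ |
| $(1/\sqrt{20},\,1/2)$ | between $9$ and $25$ | $u_1$ |
| $(0,\,1/\sqrt{20})$ | $s=25$ | $u_1+\sqrt{20}\,u_2$ |

TABLE I: Outputs of Algorithm 1.

### B. One Straggler

Let one client of weight $1$ have latency $s\ge2$, and let the other latencies tend to zero. Waiting for everyone costs $s/2$, and Algorithm 1 costs $2\sqrt s-3/2$. The clairvoyant optimum is $\sqrt{2s}-1$. It is attained by waiting with probability $\sqrt{2/s}$, and Lemma 2 shows that nothing does better. As Table II shows, Algorithm 1 pays a little extra for a mild straggler and saves a growing factor on a severe one.

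| $s$ | Wait for all | Algorithm 1 | Optimum | Algorithm 1 / optimum |
|---|---|---|---|---|
| $4$ | 2 | 2.5 | 1.83 | 1.367 |
| $16$ | 8 | 6.5 | 4.66 | 1.396 |
| $10^2$ | 50 | 18.5 | 13.14 | 1.408 |
| $10^4$ | 5000 | 198.5 | 140.42 | 1.414 |

TABLE II: Cost of a round with one straggler.

## V. Conclusion

For unbiased synchronous aggregation, knowing the latencies is worth exactly a factor $\sqrt2$ in the per-round cost (4), in the worst case, when $M=N$ or $70\le M\le N_e/10$. In these cases, an optimally competitive server can select clients by their data alone and leave latency to the stopping rule.

For the remaining values of $M$, we have only shown that the ratio lies between $\sqrt2$ and $2+\sqrt2$. Finding it exactly is open. So is the extension to shared channels, where the latencies depend on the selected set.

## Appendix A: Proof of Theorem 1 and Corollary 1

In Appendices A and B, we rescale time so that $\lambda=1/2$. Let $s_1<s_2<\cdots$ be the distinct latencies of the $N$ clients, and let $s_0=0$.

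### A. Lemma 2 & Proof

The second sum in (15) below, and its proof by random signs and Bessel's inequality, are due to Aronow and Lopatto [7]. We add signs that are revealed over time.

**Lemma 2.** *Let $w_{ik}$ and $c_i$ be real numbers with $w_{ik}=0$ whenever $s_k>\delta_i$, and with $\sum_kw_{ik}^2+c_i^2\le a_i^2$. Take independent uniform signs $\epsilon_k,\epsilon'_i$ and unit vectors $e_k,e_i'$, and set*

$$u_i=\sum_kw_{ik}\epsilon_ke_k+c_i\epsilon_i'e_i'. \tag{14}$$

*For any protocol run on these updates, put $q_k=\mathbb P(\tau\ge s_k)$, $r_i=\mathbb P(i\in S)$, and $\theta_k=\sum_iw_{ik}$. Then*

$$V(\Pi,\delta)\ge\sum_k\theta_k^2\Big(\frac1{q_k}-1\Big)+\sum_ic_i^2\Big(\frac1{r_i}-1\Big), \tag{15}$$

*where terms with a zero coefficient are omitted.*

*Proof.* The updates satisfy $\mathbb E\|u_i\|^2\le a_i^2$. If the unit vectors are chosen orthonormal, then $\|u_i\|\le a_i$ surely. We may assume $V<\infty$. Let $\Delta=\hat u-\bar u$, and define

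$$Y_i'=(\mathbf 1\{i\in S\}-r_i)\,\epsilon_i'e_i',\qquad Y_k=(\mathbf 1\{\tau\ge s_k\}-q_k)\,\epsilon_ke_k .$$

Reveal first the seed, then the signs $\epsilon_i'$, and then $\epsilon_1,\epsilon_2,\dots$ in order. An update that arrives before $s_k$ contains no $\epsilon_j$ with $j\ge k$. Each indicator is therefore determined before its own sign is revealed. It follows that all the $Y_i'$ and $Y_k$ are mutually orthogonal in $L^2$.

Unbiasedness gives $\mathbb E\langle\Delta,\epsilon_ke_k\rangle=0$. The vector $\mathbf 1\{\tau<s_k\}(\Delta+\theta_k\epsilon_ke_k)$ does not depend on $\epsilon_k$. Hence

$$\mathbb E\langle\Delta,Y_k\rangle=-\mathbb E\big[\mathbf 1\{\tau<s_k\}\langle\Delta,\epsilon_ke_k\rangle\big]=\theta_k(1-q_k),$$

while $\mathbb E\|Y_k\|^2=q_k(1-q_k)$. In particular, $q_k=0$ forces $\theta_k=0$.

The same argument with the event $\{i\notin S\}$ gives $\mathbb E\langle\Delta,Y_i'\rangle=c_i(1-r_i)$ and $\mathbb E\|Y_i'\|^2=r_i(1-r_i)$. Bessel's inequality yields (15). □

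### B. Lemma 3 & Proof

Call a family of functions $\psi_i\in L^2(0,\infty)$ *admissible* if each $\psi_i$ vanishes after $\delta_i$ and is constant on every interval $(s_{k-1},s_k]$. Norms of functions are $L^2$ norms. Write $\Psi=\sum_i\psi_i$, and define the concave functional

$$\Phi(\Psi)=\int_0^\infty\big(\sqrt2\,\Psi-\Psi^2\big)\,ds .$$

**Lemma 3.** *If $(\psi_i)$ is admissible and $\|\psi_i\|^2+c_i^2\le a_i^2$ with $c_i\ge0$, then*

$$\mathrm{OPT}_M(\delta)\ge\Phi(\Psi)+V_M(c). \tag{16}$$

*Proof.* Apply Lemma 2 with $w_{ik}=\psi_i(s_k)\sqrt{s_k-s_{k-1}}$. Unbiasedness forces $r_i>0$, and $\sum_ir_i\le M$. The second sum in (15) is thus at least $V_M(c)$. Since $\ell\ge\sum_k(s_k-s_{k-1})q_k$, every protocol has

$$C\ge V_M(c)+\sum_k(s_k-s_{k-1})\Big[\frac{q_k}2+\frac{\Psi(s_k)^2}{q_k}-\Psi(s_k)^2\Big].$$

The inequality $q/2+\Psi^2/q\ge\sqrt2\,\Psi$ completes the proof. □

### C. Lemma 4 & Proof

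Let $\kappa=3/2-\sqrt2$, so that $1/\kappa=6+4\sqrt2$. The next lemma builds an admissible family from a run of the algorithm. The successive shrinkage in its proof has the form of the proximal map for nested group norms [16].

**Lemma 4.** *For every realization of $Z$, there is an admissible family with $\|\psi_i\|\le b_i$ and*

$$K(Z)\le\sqrt2\,\Phi(\Psi)-\kappa\Big(\sum_i\|\psi_i\|\Big)^2. \tag{17}$$

*Proof.* Let $B(s)=\sum_{\delta_i>s}b_i$, let $\bar s=\max_{i\in S}\delta_i$, and let $\sigma=\min\{s:s\ge B(s)^2\}$ be the end of the waiting phase. Then $0<\sigma\le\bar s$. All expectations in this proof are conditional on $Z$.

*Step 1: the cost of the run.* On $[\sigma,\bar s]$, the function $D=R-B$ is continuous, with $D(\sigma)=0$ and $D'=1/(2R)$ between arrivals. Moreover, $\mathbb E\tau=\sigma+\int_\sigma^{\bar s}(B/R)\,ds$. By Fubini's theorem,

$$\sum_{i\in S}b_iD_i=\int_\sigma^{\bar s}BD'\,ds=\tfrac12(\mathbb E\tau-\sigma).$$

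Also $(D^2)'=D/R=1-B/R$ between arrivals. These two facts give

$$K(Z)=\mathbb E\tau-\frac\sigma2,\qquad \mathbb E\tau=\bar s-D(\bar s)^2. \tag{18}$$

*Step 2: the weights to be used.* By the definition of $\sigma$, we have $B(\sigma)\le\sqrt\sigma\le B(\sigma-)$. We can therefore choose $b_i'\in[0,b_i]$ such that

$$b_i'=0\ \text{ if }\delta_i<\sigma,\qquad b_i'=b_i\ \text{ if }\delta_i>\sigma,\qquad\sum_ib_i'=\sqrt\sigma .$$

*Step 3: the functions.* Set $\psi_i=0$ when $b_i'=0$. Start from the residual $g=\mathbf 1_{(0,\sigma]}$, and process the clients with $b_i'>0$ in order of arrival. For client $i$, first extend $g$ by the value $1$ from the previous time up to $\delta_i$. Then set

$$\psi_i=b_i'\,g/\|g\|,\qquad g\leftarrow g-\psi_i .$$

An extension increases $\|g\|^2$ by the elapsed time, and a subtraction decreases $\|g\|$ by $b_i'$. Initially $\|g\|=\sum_ib_i'$, so $\|g\|$ never falls below the sum of the unprocessed $b'_i$. The construction is thus well defined. The family is admissible, and $\|\psi_i\|=b_i'$.

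After the arrivals at time $\sigma$, if there are any, $\|g\|=B(\sigma)=R(\sigma)$. From then on, $\|g\|$ and $R$ obey the same rules. At the end, $g=\mathbf 1_{(0,\bar s]}-\Psi$ and $\|g\|=R(\bar s)=D(\bar s)$. By (18),

$$\mathbb E\tau=\bar s-\|g\|^2=\int(2\Psi-\Psi^2)\,ds=\sqrt2\,\Phi(\Psi)+(\sqrt2-1)\|\Psi\|^2 .$$

Finally, $\|\Psi\|\le\sum_i\|\psi_i\|=\sqrt\sigma$. Hence $K(Z)\le\sqrt2\,\Phi(\Psi)+(\sqrt2-\tfrac32)\sigma$, which is (17). □

### D. Proof of Theorem 1

We average the families of Lemma 4 over the finitely many values of $Z$. Put

$$\bar\psi_i=\mathbb E\psi_i,\qquad\bar\Psi=\sum_i\bar\psi_i,\qquad m_i=\mathbb E\|\psi_i\|,\qquad m=\sum_im_i .$$

The family $(\bar\psi_i)$ is admissible, and $\|\bar\psi_i\|\le m_i\le\mathbb Eb_i=a_i$. By (10), (17), and Jensen's inequality,

$$C_{\rm alg}\le V_Z+\sqrt2\,\Phi(\bar\Psi)-\kappa m^2. \tag{19}$$

Let $c_i=a_i-m_i$. Then $m_i^2+c_i^2\le a_i^2$, so Lemma 3 gives

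$$C_{\rm alg}-\sqrt2\,\mathrm{OPT}_M\le V_Z-\sqrt2\,V_M(c)-\kappa m^2. \tag{20}$$

*Case 1).* Here $V_Z=0$, so the right side of (20) is nonpositive.

*Case 2).* Two applications of the Cauchy–Schwarz inequality give

$$V_M(c)\ge\frac{(\sum_ic_i)^2}{M}-\sum_ic_i^2\ge\frac{(A-m)^2}M-\frac{A^2}{N_e}$$

and

$$\frac{\sqrt2\,(A-m)^2}M+\kappa m^2\ge\frac{A^2}{M/\sqrt2+6+4\sqrt2}. \tag{21}$$

Since $V_Z\le A^2/M$ and $N_e\ge10M$, the right side of (20) is at most

$$A^2\Big[\frac{1+\sqrt2/10}{M}-\frac1{M/\sqrt2+6+4\sqrt2}\Big].$$

This is nonpositive for $M\ge70$, because

$$(1+\sqrt2/10)(M/\sqrt2+6+4\sqrt2)\le0.808M+13.31\le M .$$

*Case 3).* Let $\Sigma$ be the covariance matrix of the inclusion indicators. Its rows sum to zero because $|S|$ is constant, and its off-diagonal entries are nonpositive. Thus $\sum_j|\Sigma_{ij}|=2r_i(1-r_i)$. For any vectors $z_i$, it follows that

$$\sum_{i,j}\Sigma_{ij}\langle z_i,z_j\rangle\le2\sum_ir_i(1-r_i)\|z_i\|^2 .$$

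Taking $z_i=u_i/r_i$ gives $V_Z\le2V_M(a)$. Lemma 3 with $\psi_i=0$ gives $V_M(a)\le\mathrm{OPT}_M$. The claim now follows from (20). □

### E. Proof of Corollary 1

Consider the protocol that draws $M$ times from $\mathbf p$, waits for every selected client, and uses inverse-probability weights. Apply Lemma 3 with the weights $m_i$ in place of $a_i$, with the family $(\bar\psi_i)$, and with no private signs. This gives

$$\frac1M\sum_i\frac{m_i^2}{p_i}+\frac12\,\mathbb E\max_{i\in\mathcal M}\delta_i\ge\Phi(\bar\Psi).$$

Since $a_i^2\ge m_i^2+c_i^2$ and $\sum_ic_i^2/p_i\ge(A-m)^2$, we obtain $P_M\ge\Phi(\bar\Psi)+(A-m)^2/M$. By (19) and (21),

$$C_{\rm alg}-\sqrt2P_M\le A^2\Big[\frac1M-\frac1{M/\sqrt2+6+4\sqrt2}\Big].$$

The right side is nonpositive for $M\ge20+14\sqrt2$, and hence for $M\ge40$. □

## Appendix B: Proof of Theorem 2

Give clients $1,\dots,N-1$ latency $1$, and give client $N$ latency $s\ge1$. Write $a=a_N$.

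*The clairvoyant cost.* With probability $p=\min\{1/2,\,a\sqrt{2/s}\}$, select only client $N$. Otherwise select one other client, if there is one, with probability proportional to its weight. Wait for the selected client and use inverse-probability weights. Then $V\le a^2/p+2(A-a)^2$ and $\ell\le ps+1$. For every $M\ge1$, this gives

$$\mathrm{OPT}_M\le a\sqrt{2s}+2A^2+\tfrac12 . \tag{22}$$

*The blind cost.* Run a blind protocol on $u_N=a\epsilon e$, where $\epsilon$ is a uniform sign and $e$ is a unit vector, with all other updates zero. Let $q(s)=\mathbb P(\tau\ge s)$ when $\delta_N=s$. Lemma 2 gives $V\ge a^2(1/q(s)-1)$.

For $1\le z\le s$, the observations before time $z$ are the same whether $\delta_N=s$ or $\delta_N=z$. Hence $\mathbb P(\tau\ge z)=q(z)$ also when $\delta_N=s$. In particular, $q$ is nonincreasing and $\ell\ge\int_1^sq(z)\,dz$.

If the protocol has a finite ratio $\rho$, then (22) gives a constant $K_0$ such that

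$$\frac12\int_1^sq(z)\,dz+\frac{a^2}{q(s)}\le\rho a\sqrt{2s}+K_0\qquad\text{for all }s\ge1 .$$

Multiply by $s^{-3/2}$ and integrate over $[1,\Lambda]$. Fubini's theorem gives

$$\int_1^\Lambda\Big[q(z)\big(z^{-1/2}-\Lambda^{-1/2}\big)+\frac{a^2z^{-3/2}}{q(z)}\Big]dz\le\sqrt2\,\rho a\ln\Lambda+2K_0 .$$

By the arithmetic–geometric mean inequality, the integrand is at least

$$\frac{2a}z\Big(1-\sqrt{z/\Lambda}\Big)^{1/2}\ge\frac{2a}z\Big(1-\sqrt{z/\Lambda}\Big).$$

The integral is therefore at least $2a(\ln\Lambda-2)$. Letting $\Lambda\to\infty$ yields $\rho\ge\sqrt2$.

Finally, a blind unbiased protocol selects client $N$ with a probability $r_N>0$ that does not depend on $s$. If it waits for all selected clients, its cost is at least $r_Ns/2$. By (22), its ratio is infinite. □

## Appendix C: Proof of Theorem 3

Condition on the past and on $\delta^t$. Write $V_t=V(\Pi,\delta^t)$ and $\ell_t=\ell(\Pi,\delta^t)$. Define the local trajectories for all clients, selected or not, and let $h=\sum_i\frac{d_i}I\sum_j\nabla F_i(y^i_j)$.

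The sampling errors are martingale differences and are independent across clients. Thus $\mathbb E\hat u=\mathbb Eh$ and $\mathbb E\|\bar u-h\|^2\le\frac1I\sum_ia_i^2$. Unbiasedness of the protocol then gives

$$\mathbb E\|\hat u\|^2\le V_t+2\,\mathbb E\|h\|^2+\frac2I\sum_ia_i^2 .$$

Since $\mathbb E\|y^i_j-x_t\|^2\le\gamma^2j^2G_i^2$, Jensen's inequality gives

$$\mathbb E\|h-\nabla f(x_t)\|^2\le\frac{L^2\eta^2}3\sum_id_iG_i^2 .$$

By smoothness,

$$\mathbb Ef(x_{t+1})\le f(x_t)-\frac\eta2\,\mathbb E\Big[\|\nabla f(x_t)\|^2+\|h\|^2-\|h-\nabla f(x_t)\|^2\Big]+\frac{L\eta^2}2\,\mathbb E\|\hat u\|^2 .$$

After substitution, the coefficient of $\mathbb E\|h\|^2$ is $L\eta^2-\eta/2\le0$. Therefore

$$\|\nabla f(x_t)\|^2\le\frac2\eta\big(f(x_t)-\mathbb Ef(x_{t+1})\big)+L\eta(V_t+\beta_\eta).$$

The event $\{t<T\}$ is determined before round $t$. Sum over $t<\min\{T,n\}$, take expectations, and let $n\to\infty$ to obtain

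$$\mathbb E\sum_{t<T}\|\nabla f(x_t)\|^2\le\frac{2\Gamma}\eta+L\eta\,\mathbb E\sum_{t<T}(V_t+\beta_\eta).$$

The first $T$ rounds last at least $\mathcal T$ in total, so $2\Gamma/\eta=L\eta\lambda\mathcal T\le L\eta\,\mathbb E\sum_{t<T}\lambda\ell_t$. The right side is thus at most $L\eta(\bar C+\beta_\eta)\,\mathbb ET$. □

## Appendix D: Proof of Theorem 4

By scaling the updates, we may take $a=1$.

### A. Upper Bound

Select all clients. While $j$ updates are outstanding, set $\pi=H_Nj^2/(v+H_Nj^2)$. Stop as soon as $\pi\le U$, possibly at time zero, and use the weights (8). This protocol is blind. By Lemma 1, it is unbiased and

$$V\le\sum_{j=1}^N\frac v{H_N(2j-1)}=v .$$

Now take any clairvoyant protocol with $V\le v$, and let $j_k$ be the number of clients with $\delta_i\ge s_k$. For a fixed $k$, apply Lemma 2 with $w_{ik}=1$ for these clients and all other coefficients zero. This gives $q_k\ge j_k^2/(v+j_k^2)$.

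Before time $s_k$, these updates cannot be distinguished from the all-zero updates. On the all-zero updates, the bound on $q_k$ therefore holds for every $k$ at once. Hence

$$\ell^*(v,\delta)\ge\sum_k(s_k-s_{k-1})\frac{j_k^2}{v+j_k^2}.$$

The blind protocol has latency $\sum_k(s_k-s_{k-1})H_Nj_k^2/(v+H_Nj_k^2)$. Since $H_N\ge1$, this is at most $H_N\,\ell^*(v,\delta)$.

### B. Lower Bound

Let a blind protocol meet the budget $v$ with a finite ratio $\rho$. Fix $n\le N$ and $\Lambda>1$. Give client $i\le n$ the latency $\Lambda^i$, and give the other clients latency $1$ and zero updates.

For $1\le k\le n$, put $j_k=n-k+1$ and $h_k=1/(2j_k-1)$, and let $h_0=0$. Use the updates (14), with the index $k$ referring to time $\Lambda^k$, with $c=0$, and with

$$w_{ik}=\frac{\sqrt{h_k^2-h_{k-1}^2}}{h_i}\qquad(1\le k\le i\le n).$$

Then $\sum_kw_{ik}^2=1$, so $\sum_k\theta_k^2\le n^2$ by the triangle inequality. Since $\sum_{i=k}^n1/h_i=j_k^2$, summation by parts gives

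$$\sum_k\frac{\theta_k^2}{j_k^2}=\sum_kj_k^2\,(h_k^2-h_{k-1}^2)=\sum_kh_k=H_n. \tag{23}$$

Let $\delta^{(k)}$ have entries $\min\{\delta_i,\Lambda^k\}$. On $\delta^{(k)}$, a clairvoyant protocol can always wait until $\Lambda^{k-1}$. It can then wait for the remaining $j_k$ clients with probability $j_k^2/(v+j_k^2)$, dividing their updates by this probability. Its variance is at most $v$, so

$$\ell^*(v,\delta^{(k)})\le\Lambda^{k-1}+\Lambda^kj_k^2/v .$$

The blind protocol cannot distinguish $\delta^{(k)}$ from $\delta$ before time $\Lambda^k$. Its latency on $\delta^{(k)}$ is thus at least $\Lambda^kq_k$, which gives $q_k\le\rho\,(1/\Lambda+j_k^2/v)$. Insert this into (15) and let $\Lambda\to\infty$. By (23),

$$v\ge\frac v\rho H_n-n^2 .$$

Rearranging gives the lower bound in (13). Taking $n=N$ and letting $v\to\infty$ gives the last statement of the theorem. □
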